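\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PP}{\ensuremath{\mathrm{P}}}
\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\Sig}{\ensuremath{\Sigma^{\mathrm p}_2}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\rev}[1]{\overleftarrow{#1}}
\newcommand{\probdef}[1]{\begin{center}\fbox{\parbox{.92\linewidth}{#1}}\end{center}}

\title{Complexity Results for Control of Kemeny Rankings\\by Deleting Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When Kemeny's ranking rule is viewed as a judgment aggregation procedure, its issues are the pairwise comparisons between alternatives.
We ask what a chair can achieve if she may delete any comparisons except those that occur in her goal.
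A cut condition describes exactly which alternatives she can make the winner, and one maximum flow computation finds a successful agenda.
For a fixed number $p\geq 3$ of uniformly random voters and a growing number of alternatives, with high probability she can make an alternative the unique winner if and only if its Borda score is above average.
In contrast, deciding whether she can prescribe both the winner and the runner-up is \Sig-complete, even for four voters.
We also classify all goals of fixed shape, with the number of voters unrestricted: each shape gives a problem that is in \PP, \NP-complete, or \Sig-complete.
If the input may protect further comparisons from deletion, then choosing the winner is already \Sig-complete.
\end{abstract}

\section{Introduction}

Whoever decides which questions a group votes on can influence the answers to those questions.
In judgment aggregation this is known as control by adding or deleting issues.
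De Haan~\cite{DeHaan16} formulated this type of control for the Kemeny procedure and classified it as \Sig-complete for arbitrary agendas and integrity constraints.
He singled out the case where no issue is protected as a natural restriction of the deletion problem.

The Kemeny procedure originates from one particular agenda, whose issues are the comparisons ``$a$ is better than $b$.''
On this agenda, deleting issues is a form of control that differs from the usual electoral ones.
No voter and no alternative is removed, and no ballot is changed.
The chair only decides which head-to-head results are counted when the ranking is computed.
She cannot hide the defeats of her favorite, because the issues in her goal must stay on the agenda.
To make $a$ win, she has to work with comparisons among the rivals of~$a$.
Which alternatives can she make win, and how much more of the ranking can she efficiently prescribe?
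To our knowledge, these questions have not been considered before.

\paragraph{Contributions}
A goal can be achieved \emph{cautiously} (in all Kemeny outcomes) or \emph{bravely} (in some outcome).
Our complexity results hold for both variants.
As in~\cite{DeHaan16}, the number of deleted issues is not limited.
In items 1--4, no issue outside the goal is protected.
\begin{enumerate}
\item \textbf{Choosing the winner is in \PP} (Theorem~\ref{thm:winner}).
We characterize the attainable winners by a cut condition on the majority graph.
For comparison, deciding whether an alternative wins when nothing is deleted is $\Theta^{\mathrm p}_2$-complete~\cite{HSV05}, even for three voters~\cite{Madarasi26}.
\item For a fixed number $p\geq3$ of uniformly random voters and a growing number of alternatives, with high probability the cautiously attainable winners are \textbf{exactly the alternatives with above-average Borda score} (Theorem~\ref{thm:random}).
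\item \textbf{Choosing the winner and the runner-up is \Sig-complete}, even for four voters (Theorem~\ref{thm:toptwo}).
\item For goals of a fixed shape and an unrestricted number of voters, there is a \textbf{trichotomy} (Theorem~\ref{thm:shapes}).
For example, the goal ``$a\succ b$ and $a\succ c$'' gives a problem in \PP, the goal ``$a\succ b$ and $b\succ c$'' gives an \NP-complete problem, and the goal ``$a\succ b$ and $c\succ d$'' gives a \Sig-complete problem.
\item If a set of protected comparisons is part of the input, choosing the winner is \Sig-complete (Theorem~\ref{thm:protected}).
\end{enumerate}

\paragraph{Worst-case Complexity}
Hardness for general agendas does not by itself protect any particular application.
Items 1 and~2 show that this protection fails for the most familiar one.
A chair with full control who cares only about first place has an efficient algorithm on every profile, and on the random profiles above she can choose from about half of the alternatives.
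Our own hardness results concern the worst case only.

\paragraph{Related Work}
The closest work is~\cite{DeHaan16}, from which we take the control problems.
Theorem~\ref{thm:toptwo} strengthens the control theorem stated there by fixing the type of agenda and the type of goal.\footnote{Our proof is independent of the reduction in~\cite{DeHaan16}. In the arXiv version that reduction appears to have a gap: variables left off the agenda can be set so as to falsify the antecedent of the last conjunct of the constraint~$\Gamma_0$.}
Control for premise-based quota rules was analyzed by Baumeister et al.~\cite{BEERS20}, and agenda manipulation was treated axiomatically by Dietrich~\cite{Dietrich16}.
For Kemeny elections, \Sig-completeness is known for control through the set of candidates, both when the goal is a winner~\cite{FHHN19} and when it is a ranking~\cite{FH21}.
Curello and Sinander~\cite{CS23} study a chair who schedules pairwise votes while transitivity is imposed along the way; their outcome is not obtained by minimizing a distance.

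We use several known ideas.
Moving a set of alternatives is a classical way to derive necessary conditions for optimal rankings; see~\cite{CH07}.
Flows on comparison graphs have been used to design aggregation methods~\cite{AGHO24}.
Our \NP-hardness proof uses the disjoint paths problem of Fortune, Hopcroft and Wyllie~\cite{FHW80}, and our tractable shapes mirror theirs.
The universal quantifier in our \Sig-hardness proofs is encoded by a skew multicut problem with two sources and two sinks, a problem that Kratsch et al.~\cite{KPPW15} proved \NP-complete on acyclic digraphs.
Subdividing arcs to obtain four voters is an idea of Dwork et al.~\cite{DKNS01}; see also~\cite{BBG19}.

\paragraph{Outline}
Section~\ref{sec:prelims} fixes the model.
Section~\ref{sec:winner} treats the choice of the winner, Section~\ref{sec:toptwo} the choice of the winner and the runner-up, and Section~\ref{sec:shapes} goals of fixed shape.
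Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Complexity Theory}

We reduce from two problems.
The first asks whether a formula $\exists X\,\forall Y\,\neg\chi$ is true, where $\chi$ is in conjunctive normal form with three literals per clause.
It is complete for $\Sig=\NP^{\NP}$~\cite{Stockmeyer76,Wrathall76}.
The second asks whether a digraph with four distinct vertices $u_1,v_1,u_2,v_2$ contains vertex-disjoint paths from $u_1$ to $v_1$ and from $u_2$ to $v_2$.
It is \NP-complete~\cite{FHW80}.
All paths and cycles in this paper are directed.

\subsection{Judgment Aggregation on the Preference Agenda}

Let $A$ be a set of $n\geq2$ alternatives.
A \emph{ranking} $r$ is a strict linear order $\succ_r$ on $A$.
The \emph{preference agenda} has one issue for each unordered pair $\{u,v\}$, with the two answers $u\succ v$ and $v\succ u$.
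Its integrity constraint expresses transitivity, so a profile is a sequence of $p$ rankings.
A subagenda is a set $S$ of pairs, and its complete and consistent judgment sets are the restrictions of rankings to~$S$.
The Kemeny procedure selects those with minimum total Hamming distance to the restricted profile.

The \emph{margin} $m(u,v)$ is the number of voters who rank $u$ above $v$ minus the number who rank $v$ above~$u$.
Let $m^+(u,v)=\max\{m(u,v),0\}$.
We extend $m$ and $m^+$ to disjoint sets of alternatives by summation, and we omit braces around singletons.
The \emph{majority graph} has an arc $uv$ of weight $m(u,v)$ whenever $m(u,v)>0$.
The total weight of an arc set $F$ is written $w(F)$.
An arc $uv$ is \emph{forward} in $r$ if $u\succ_r v$, and \emph{backward} otherwise.
It is \emph{counted} by $S$ if $\{u,v\}\in S$.

Let $\cost_S(r)$ be the weight of the counted arcs that are backward in~$r$.
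Siding with the minority on a pair increases the number of disagreements by the absolute margin of that pair.
Hence $\cost_S(r)$ differs from the total Hamming distance by a term that does not depend on~$r$.
The Kemeny outcomes for $S$ are therefore the restrictions of the \emph{$S$-optimal} rankings, those that minimize $\cost_S$.

A \emph{feedback arc set} (FAS) of a weighted digraph is a set of arcs that meets every cycle.
It is \emph{minimum} if it has minimum weight.
The backward arcs of a ranking form an FAS.
Conversely, if $F$ is an FAS, a topological order of the remaining arcs has all its backward arcs in~$F$.
So the minimum of $\cost_S$ is the weight of a minimum FAS of the counted arcs.

Any digraph with positive integer weights and without loops or 2-cycles becomes a majority graph when its weights are doubled, using two voters per unit of original weight~\cite{McGarvey53}.
Scaling does not affect optimality.
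We may thus specify a profile by such a digraph, provided that its weights are polynomially bounded.

\subsection{Control by Deleting Issues}

A \emph{goal} is a nonempty acyclic set $L$ of ordered pairs of alternatives.
A ranking $r$ \emph{extends} $L$ if $a\succ_r b$ for all $(a,b)\in L$.
On the preference agenda, the exact control problems of~\cite{DeHaan16} take the following form.

\probdef{\textsc{Cautious-Control} and \textsc{Brave-Control}

\emph{Instance:} A profile over $A$, a goal $L$, and a set $S_0$ of protected pairs.

\emph{Question:} Is there a set $S$ of pairs, containing $S_0$ and all pairs underlying $L$, such that \textbf{every} $S$-optimal ranking (cautious), or \textbf{some} $S$-optimal ranking (brave), extends~$L$?}

\noindent\textbf{Except in Section~\ref{sec:protected}, we assume that $S_0=\emptyset$.}

For any $S_0$, both problems are in \Sig~\cite{DeHaan16}.
One guesses $S$ and a ranking $r$ that extends~$L$.
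An \NP{} oracle then checks that all rankings violating $L$ cost more than $r$ (cautious), or that no ranking costs less than $r$ (brave).
Each of our reductions maps yes-instances to instances where cautious control is possible, and no-instances to instances where brave control is impossible.
Each reduction therefore covers both variants.

An \emph{objection} is a majority arc $ba$ with $(a,b)\in L$.
Let $B$ be the set of objections, and let $D_r$ be the set of majority arcs that are forward in~$r$.

\begin{lemma}
\label{lem:normal}
Brave control is possible if and only if there is a ranking $r$ extending $L$ such that $B$ is a minimum FAS of $D_r\cup B$.
Cautious control is possible if and only if there is a ranking $r$ extending $L$ such that
\begin{enumerate}
\item[(i)] $B$ is the unique minimum FAS of $D_r\cup B$, and
\item[(ii)] $D_r$ contains a path from $a$ to $b$ for each $(a,b)\in L$.
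\end{enumerate}
\end{lemma}
\begin{proof}
For $r$ extending $L$, let $S_r$ consist of the pairs underlying $L$ and $D_r$.
It counts exactly the arcs of $D_r\cup B$, and $\cost_{S_r}(r)=w(B)$.
If $B$ is a minimum FAS, then $r$ is $S_r$-optimal.
If (i) holds, every $S_r$-optimal ranking has all of $D_r$ forward, and by (ii) it extends~$L$.
So the conditions are sufficient.

Conversely, let $S$ be successful, and let $r$ be an $S$-optimal ranking that extends~$L$.
Each pair in $S_r\setminus S$ carries an arc that is forward in $r$, and no pair in $S\setminus S_r$ does.
Thus, for every ranking $r'$,
\[
\cost_{S_r}(r')-\cost_{S_r}(r)\ \geq\ \cost_S(r')-\cost_S(r)\ \geq\ 0 .
\]
Hence $r$ is $S_r$-optimal, which settles the brave case.
Moreover, every $S_r$-optimal ranking is $S$-optimal, so in the cautious case it extends~$L$.
If $F$ is a minimum FAS of $D_r\cup B$, a topological order of the remaining arcs is $S_r$-optimal.
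It extends $L$, so $B\subseteq F$, and therefore $F=B$.
Finally, every topological order of $D_r$ is $S_r$-optimal and so extends~$L$.
This gives~(ii).
\end{proof}

To verify (i), it is enough to find a set $D\subseteq D_r$ such that $B$ is the unique minimum FAS of $D\cup B$.
Indeed, an FAS of $D_r\cup B$ of weight at most $w(B)$ then contains $B$, and so equals~$B$.

\section{Choosing the Winner}
\label{sec:winner}

Making $a$ the \emph{winner} is the goal $\{(a,b):b\neq a\}$.
More generally, we call a goal a \emph{star} if all its pairs have the same first element, or all have the same second element.

As an example, take the majority graph with arcs $ab$, $bc$, $cd$, $db$ of weight~$4$ and an arc $da$ of weight~$2$.
If all pairs are counted, the optimal cost is~$4$, whereas every ranking with $a$ first costs at least~$6$.
After the pair $\{b,d\}$ is deleted, the only optimal ranking is $a\succ b\succ c\succ d$.

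\subsection{Complexity Results}

\begin{theorem}
\label{thm:winner}
For star goals and no protected pairs, \textsc{Cautious-Control} and \textsc{Brave-Control} are in \PP, and a successful set of pairs can be found in polynomial time if one exists.
In particular, $a$ can cautiously be made the winner if and only if
\[
m^+(A\setminus Z,\,Z)\ >\ m^+(Z,a)\qquad\text{for all nonempty } Z\subseteq A\setminus\{a\}.
\]
The same holds for brave control with $\geq$ in place of $>$.
\end{theorem}

Reversing all rankings exchanges the two kinds of stars, so let $L=\{(a,b):b\in T\}$.
For $Z\subseteq A\setminus\{a\}$, define
\[
\sigma(Z)=m^+(A\setminus Z,\,Z)-m^+(Z\cap T,\,a).
\]
The theorem is a consequence of the next two propositions.

\begin{proposition}
Let $Z\subseteq A\setminus\{a\}$ meet $T$.
If brave control is possible, then $\sigma(Z)\geq0$.
If cautious control is possible, then $\sigma(Z)>0$.
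\end{proposition}
\begin{proof}
Let $S$ be successful, and let $r$ be an $S$-optimal ranking that extends~$L$.
Obtain $r'$ by moving $Z$ to the top, keeping the order within $Z$ and within $A\setminus Z$.
Only arcs from $A\setminus Z$ to $Z$ can turn from forward to backward.
All arcs from $Z\cap T$ to $a$ are counted, and they turn from backward to forward.
Hence $0\leq\cost_S(r')-\cost_S(r)\leq\sigma(Z)$.
Since $r'$ violates $L$, the first inequality is strict in the cautious case.
\end{proof}

\begin{proposition}
If $\sigma(Z)\geq0$ for all $Z\subseteq A\setminus\{a\}$ that meet $T$, then brave control is possible.
If all these inequalities are strict, then cautious control is possible.
In polynomial time, one can test either condition and, if it holds, find a successful set.
\end{proposition}
\begin{proof}
Let $\varepsilon=0$ in the brave case and $\varepsilon=1/n$ in the cautious case.
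Give each $b\in T$ the demand $d(b)=m^+(b,a)+\varepsilon$.
Because $\sigma$ is integer-valued, the condition is equivalent to
\[
\sum_{b\in Z\cap T}d(b)\ \leq\ m^+(A\setminus Z,\,Z)\qquad\text{for all } Z\subseteq A\setminus\{a\}.
\]
Regard the weights in the majority graph as capacities.
By the max-flow min-cut theorem, these inequalities hold if and only if there is a flow with source $a$ that delivers exactly $d(b)$ to each $b\in T$.
This can be decided, and a flow can be found, in polynomial time.

Cancel flow along cycles until the support $D$ is acyclic.
Each cancellation removes an arc from the support.
The resulting flow is a sum of flows along paths starting at $a$, so no arc of $D$ enters~$a$.
Let $S$ consist of the pairs underlying $D$ and~$L$.
A topological order of $D$ with $a$ first extends $L$ and costs $w(B)$.

Now take any ranking, and let $Z$ be the set of alternatives above~$a$.
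The objections $ba$ with $b\notin Z$ are backward.
So are the arcs of $D$ that enter $Z$, and their weight is at least the total demand in~$Z$.
The ranking thus costs at least
\[
m^+(T\setminus Z,\,a)+\sum_{b\in Z\cap T}d(b)\ =\ w(B)+\varepsilon\,|Z\cap T|.
\]
Hence the topological order above is $S$-optimal.
If $\varepsilon>0$, every $S$-optimal ranking has $Z\cap T=\emptyset$, that is, it extends~$L$.
\end{proof}

\subsection{Random Profiles}

Let $\beta(a)=m(a,A\setminus\{a\})$.
This is twice the difference between the Borda score of $a$ and the average Borda score.

\begin{theorem}
\label{thm:random}
Fix $p\geq3$, let the $p$ rankings be independent and uniformly random, and let no pair be protected.
With probability tending to $1$ as $n\to\infty$, the alternatives that can cautiously be made the winner are exactly those with $\beta(a)>0$, and those that can bravely be made the winner are exactly those with $\beta(a)\geq0$.
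The size of each of these sets, divided by $n$, converges to $1/2$ in probability.
\end{theorem}

We generate the profile by giving the alternatives independent uniform points in $[0,1]^p$.
Voter $i$ ranks them by increasing $i$-th coordinate.
Since $p-1>p/2$, there is a majority arc $uv$ whenever the point of $u$ is smaller than that of $v$ in at least $p-1$ coordinates.

\begin{lemma}
\label{lem:expansion}
In this model, the following holds with probability tending to~$1$.
For all disjoint nonempty sets $Y,Z\subseteq A$ with $|Y|+|Z|=n-1$, more than $p\min\{|Y|,|Z|\}$ majority arcs go from $Y$ to~$Z$.
\end{lemma}
\begin{proof}
Fix $\gamma$ with $1<\gamma<p/(p-1)$, and let $0<\varepsilon<1$.
Constants in $O(\cdot)$ depend only on $p$ and~$\gamma$.

\emph{Small sets.}
Given the point $x$ of an alternative, its in-degree $\Delta$ is binomial with $n-1$ trials and some success probability $\pi(x)$.
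This probability is at least the product of the $p-1$ largest coordinates of $x$, and hence at least $(x_1\cdots x_p)^{(p-1)/p}$.
By the choice of $\gamma$, the expectation of $\pi(x)^{-\gamma}$ is finite.
For $d\geq1$ we have $1-e^{-1/d}\geq1/(2d)$, so
\[
\Pr[\Delta\leq d\mid x]\ \leq\ e\cdot\mathbb E\bigl[e^{-\Delta/d}\mid x\bigr]
\ \leq\ e\cdot\exp\Bigl(-\frac{(n-1)\pi(x)}{2d}\Bigr)
\ =\ O\Bigl(\Bigl(\frac{d}{n\,\pi(x)}\Bigr)^{\gamma}\Bigr).
\]
Averaging over $x$ gives $\Pr[\Delta\leq d]=O((d/n)^\gamma)$.
By Markov's inequality, the probability that at least $2^i$ alternatives have in-degree at most $(p+1)2^{i+1}$ is $O((2^i/n)^{\gamma-1})$.
The sum over all $i\geq0$ with $2^i\leq\varepsilon n$ is $O(\varepsilon^{\gamma-1})$.

If none of these events occurs, every set $Z$ of size $j$, where $1\leq j\leq\varepsilon n$, has a member of in-degree greater than $(p+1)j$.
At most $j$ of its in-neighbors lie outside $Y$, so more than $pj$ arcs go from $Y$ to~$Z$.
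By symmetry, the same argument for out-degrees handles the sets $Y$ with $|Y|\leq\varepsilon n$.

\emph{Large sets.}
Divide $[0,1]^p$ into $g^p$ equal cubic cells, indexed by $\{1,\dots,g\}^p$.
Call a cell \emph{inner} if all its indices lie in $[p+1,g-p]$.
Choose $g$, independently of $n$, so that the other cells have total volume less than $\varepsilon/4$.
With probability $1-o(1)$, every cell contains between $n/(2g^p)$ and $2n/g^p$ points.
Assume this, and let $|Y|,|Z|>\varepsilon n$.

Put $\delta=\varepsilon/(8g^p)$.
Call a cell \emph{$Y$-rich} if it contains at least $\delta n$ members of $Y$, and define \emph{$Z$-rich} likewise.
For large $n$, every cell is $Y$-rich or $Z$-rich.
Fewer than $\varepsilon n/2$ points lie outside the inner cells, so some inner cell $c$ is $Y$-rich and some inner cell $c'$ is $Z$-rich.

Define cells $c=c^0,c^1,\dots,c^p=c'$ as follows: step $i$ sets the $i$-th index to $c'_i-(p-i)$ and increases every other index by one.
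All indices stay in $\{1,\dots,g\}$, because $c$ and $c'$ are inner.
Every alternative in $c^{i-1}$ has a majority arc to every alternative in~$c^i$.
For the least $i\geq1$ such that $c^i$ is $Z$-rich, the cell $c^{i-1}$ is $Y$-rich.
This gives at least $\delta^2n^2$ arcs from $Y$ to $Z$, which exceeds $pn$ for large~$n$.

The total failure probability is thus $O(\varepsilon^{\gamma-1})+o(1)$ for every fixed $\varepsilon$, and so it tends to~$0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Assume the property in Lemma~\ref{lem:expansion}, take any $a$, and let $T=A\setminus\{a\}$.
For nonempty $Z\subseteq T$ and $Y=T\setminus Z$, we have $\sigma(Z)=m^+(Y,Z)+m(a,Z)$.
In particular $\sigma(T)=\beta(a)$, so the conditions on $\beta(a)$ are necessary by Theorem~\ref{thm:winner}.
Suppose that $\beta(a)\geq0$ and $Y\neq\emptyset$.
Then $m(a,Z)\geq-p|Z|$, and also $m(a,Z)=\beta(a)-m(a,Y)\geq-p|Y|$.
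The lemma gives $\sigma(Z)>0$, so the conditions are sufficient.

By the Glivenko--Cantelli theorem, $\beta(a)/n-\sum_i(1-2x_i)$ tends to $0$ in probability, uniformly over the alternatives $a$ and their points~$x$.
The sum has a symmetric distribution without atoms.
The last claim now follows from the law of large numbers.
\end{proof}

\section{Choosing the Winner and the Runner-up}
\label{sec:toptwo}

Making $s_1$ the winner and $s_2$ the \emph{runner-up} is the goal
\[
\{(s_1,u):u\neq s_1\}\ \cup\ \{(s_2,u):u\neq s_1,s_2\}.
\]

\subsection{Complexity Results}

\begin{theorem}
\label{thm:toptwo}
For the goal of prescribing the winner and the runner-up, \textsc{Cautious-Control} and \textsc{Brave-Control} are \Sig-complete, even with four voters and no protected pairs.
\end{theorem}

Membership was noted in Section~\ref{sec:prelims}.
For hardness, we first build a weighted digraph, the \emph{core}, which we will use three times.
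We then convert it into a profile of four rankings.

Consider a formula $\exists X\,\forall Y\,\neg\chi$ with $\nu$ variables and $\ell$ clauses.
With each clause $l_1\vee l_2\vee l_3$ we associate the three \emph{terms}
\[
l_1,\qquad \neg l_1\wedge l_2,\qquad \neg l_1\wedge\neg l_2\wedge l_3 .
\]
An assignment falsifies exactly two of them if it satisfies the clause, and all three otherwise.
Counting terms with multiplicity, it thus falsifies exactly $2\ell$ terms if it satisfies $\chi$, and at least $2\ell+1$ terms otherwise.
Let
\[
N=8\ell+4,\qquad Q=\nu N+8\ell,\qquad W=2Q+6 .
\]

The \emph{main vertices} of the core are $s_1,s_2,t_1,t_2,q$ and two vertices $z^+,z^-$ for each variable~$z$.
For disjoint sets $U,V$ of main vertices, a \emph{funnel} $U\Rightarrow V$ consists of two new vertices $e,f$, the arcs $ue$ for $u\in U$, the arc $ef$, and the arcs $fv$ for $v\in V$.
All these arcs have the same weight, and $ef$ is called the \emph{neck}.
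A ranking \emph{respects} the funnel if it puts all of $U$ above all of $V$, and \emph{violates} it otherwise.

The core contains the funnels in Table~\ref{tab:core}, whose arcs form the set~$E$.
It also contains the set $B_0=\{t_1s_1,\,t_2s_2\}$ of two arcs of weight $Q+3$ each, so that $w(B_0)=W$.
No arc of $E$ enters $s_1$ or $s_2$, and none leaves $t_1$ or~$t_2$.

\begin{table}[ht]
\centering
\begin{tabular}{clll}
\toprule
Type & For each & Funnels & Weight\\
\midrule
1 & & $\{s_1,s_2\}\Rightarrow\{t_1,t_2\}$ & $Q+4$\\
2 & & $s_1\Rightarrow q$ \ and \ $q\Rightarrow t_2$ & $Q+4$\\
3 & $z\in X\cup Y$ & $\{z^+,z^-\}\Rightarrow t_1$ \ and \ $s_2\Rightarrow\{z^+,z^-\}$ & $N$\\
4 & $x\in X$ & $x^+\Rightarrow q$ (for value 1) \ and \ $q\Rightarrow x^+$ (for value 0) & $N$\\
5 & term $\tau$ & $\{s_1\}\cup\{z^+:z\in\tau\}\Rightarrow\{t_2\}\cup\{z^-:\neg z\in\tau\}$ & $4$\\
\bottomrule
\end{tabular}
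\caption{The funnels of the core. Terms are read as sets of literals, and $z$ ranges over variables.}
\label{tab:core}
\end{table}

For an assignment $\alpha:X\to\{0,1\}$, let $E_\alpha$ be obtained from $E$ by removing, for each $x\in X$, the neck of the type-4 funnel for the value $1-\alpha(x)$.

\begin{lemma}
\label{lem:core}
The core has the following properties.
\begin{enumerate}
\item[(a)] Each $E_\alpha$ is acyclic.
\item[(b)] If $\chi[\alpha]$ is unsatisfiable, then $B_0$ is the unique minimum FAS of $E_\alpha\cup B_0$.
\item[(c)] If $\chi[\alpha]$ is satisfiable for every $\alpha$, then every acyclic set $D\subseteq E$ has a subset $F$ with $w(F)\leq W-2$ such that $(D\setminus F)\cup B_0\cup\{s_1s_2\}$ is acyclic.
\end{enumerate}
\end{lemma}
\begin{proof}
A cycle passes from one main vertex to the next either by a single arc or through a funnel.
An arc set is therefore acyclic if, for some ranking of the main vertices, all its arcs between main vertices are forward and it contains no path through a violated funnel.

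(a) Rank the main vertices in this order: $s_1$ and $s_2$, the vertices $x^+$ with $\alpha(x)=1$, the vertex $q$, the other vertices $z^+$, all vertices $z^-$, and finally $t_1$ and $t_2$.
The only violated funnels are those whose necks were removed.

For the other parts, say that a ranking \emph{encodes} an assignment to $X\cup Y$ if
\begin{equation}
\label{eq:chain}
t_1\succ s_1\succ q\succ t_2\succ s_2,
\end{equation}
both vertices of each true variable are above $t_1$, and both vertices of each false variable are below~$s_2$.
Such a ranking respects the funnel of a true term.
It violates the funnel of a false term, because a false literal $z$ gives $t_2\succ z^+$, and a false literal $\neg z$ gives $z^-\succ s_1$.

(b) By (a), $B_0$ is an FAS.
Suppose that $F\neq B_0$ is an FAS of weight at most $W$, and let $r$ be a topological order of the remaining arcs.
If a funnel lies entirely in $E_\alpha$ and is violated by $r$, then $F$ contains one of its arcs.

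The set $F$ cannot contain $B_0$, so $t_i\succ_r s_i$ for some~$i$.
Hence $F$ contains an arc of the type-1 funnel, and the rest of $F$ weighs at most $Q+2$.
It follows that $F$ contains no arc of $B_0$ and no arc of type~2.
So $r$ satisfies~\eqref{eq:chain}.

For each variable $z$, the ranking violates one of the two type-3 funnels, since otherwise $s_2\succ_r z^+\succ_r t_1$.
This accounts for $\nu$ further arcs of $F$, of total weight $\nu N$.
The remaining arcs of $F$ weigh at most $8\ell+2<N$.
Therefore $r$ respects the other type-3 funnel of each variable, and so it encodes an assignment.
It also respects the type-4 funnel for the value $\alpha(x)$ of each $x\in X$, so this assignment extends~$\alpha$.
The assignment thus falsifies $\chi$, and $r$ violates at least $2\ell+1$ funnels of type~5.
These require arcs of $F$ of weight at least $8\ell+4$, a contradiction.

(c) The two type-4 funnels of $x\in X$ form a cycle of length six.
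We can thus choose $\alpha(x)$ so that $D$ misses an arc of the funnel for the value $1-\alpha(x)$.
Then $D$ contains no path through that funnel.
Extend $\alpha$ to an assignment that satisfies $\chi$, and take a ranking of the main vertices that encodes it.
The arcs of $B_0\cup\{s_1s_2\}$ are forward.
Apart from the type-4 funnels just mentioned, the ranking violates only the type-1 funnel, one type-3 funnel per variable, and $2\ell$ funnels of type~5.
Let $F$ consist of those of their necks that lie in~$D$.
Then $w(F)\leq Q+4+\nu N+8\ell=W-2$, and the criterion at the start of the proof applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:toptwo}]
\emph{The digraph.}
Add a vertex $y$ to the vertices of the core.
Call all these vertices \emph{old}, and let $k$ be their number.
We join old vertices by \emph{strands}, each with its own new inner vertices.
\begin{itemize}
\item Each arc $uv\in E$ of weight $\omega$ is replaced by $k\omega$ strands of the form $u\to g\to v$.
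\item For each old vertex $v\neq s_1,s_2$, there is one additional \emph{light} strand $s_2\to g\to v$.
\item Each arc $t_is_i\in B_0$ is replaced by $k(Q+3)$ strands.
Each consists of two paths $t_i\to g\to h\to o$ and $t_i\to g'\to h'\to o$, followed by one last arc $o\to s_i$.
\end{itemize}
For an old vertex $u$, let $O(u)$ and $I(u)$ list its out-neighbors and its in-neighbors in the strands.
Finally, add the following \emph{extra arcs}: $s_1s_2$, all arcs from $s_1$ to $O(s_2)$, and all arcs from $y$ to $O(s_1)$.

\emph{The profile.}
Each half of Table~\ref{tab:voters} partitions the vertices into blocks and specifies how two voters order each block.
Both voters keep each block contiguous, and they list the blocks in opposite orders.
The pairs on which voters 1 and~2 agree are exactly the arcs that leave an old vertex or enter a vertex~$o$.
The pairs on which voters 3 and~4 agree are exactly the other arcs.
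The majority graph is therefore our digraph with all weights equal to~$2$, and we may measure arc sets by their size.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Block & Voter 1 & Voter 2\\
\midrule
one special block & $s_1,\,s_2,\,O(s_2),\,y,\,O(s_1)$ & $y,\,s_1,\,\rev{O(s_1)},\,s_2,\,\rev{O(s_2)}$\\
each old $u\neq s_1,s_2,y$ & $u,\,O(u)$ & $u,\,\rev{O(u)}$\\
each strand of $B_0$ & $h,\,h',\,o$ & $h',\,h,\,o$\\
\midrule
Block & Voter 3 & Voter 4\\
\midrule
each old $u$ & $I(u),\,u$ & $\rev{I(u)},\,u$\\
each strand of $B_0$ & $g,\,h$ & $g,\,h$\\
each strand of $B_0$ & $g',\,h'$ & $g',\,h'$\\
\bottomrule
\end{tabular}
\caption{The four rankings. An arrow reverses a list.}
\label{tab:voters}
\end{table}

The goal is to make $s_1$ the winner and $s_2$ the runner-up.
The objections are the last arcs of the strands of $B_0$, so $|B|=kW$.

\emph{Suppose that the formula is true}, and choose $\alpha$ such that $\chi[\alpha]$ is unsatisfiable.
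List the old vertices by starting with $s_1,s_2,y$ and continuing in a topological order of $E_\alpha$.
Insert the inner vertices of each strand, in topological order, between the old vertex where it starts and the next old vertex.
As an exception, insert those of the strands that start at $s_1$ directly after~$y$.
The resulting ranking $r$ extends the goal.

The set $D_r$ contains the extra arcs, the light strands, the strands of $E_\alpha$, and all arcs that are not last in their strand.
In $D_r$, every old vertex other than $s_1,s_2$ is reachable from $s_2$ by a light strand.
Every inner vertex is reachable from an old vertex other than $s_1$, using $y$ for the vertices in $O(s_1)$.
Together with the arc $s_1s_2$, this gives condition (ii) of Lemma~\ref{lem:normal}.

For condition (i), let $F'$ be an FAS of $D_r\cup B$ with $|F'|\leq kW$.
Say that $F'$ \emph{cuts} a strand if it meets every path in the strand from its start to its end.
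Let $F$ be the set of arcs of $E_\alpha\cup B_0$ all of whose strands are cut.
Then $F$ is an FAS of $E_\alpha\cup B_0$, and its weight in the core is at most $|F'|/k\leq W$.
By Lemma~\ref{lem:core}(b), $F=B_0$.
Hence $F'$ consists of exactly one arc from each of the $kW$ strands of~$B_0$.
Only the last arc cuts such a strand on its own, so $F'=B$.
Cautious control is thus possible.

\emph{Suppose that the formula is false}, and let $r$ be any ranking that extends the goal.
The set $D=\{uv\in E:u\succ_r v\}$ is acyclic, and it contains all arcs of $E$ that leave~$s_2$.
Take $F\subseteq D$ from Lemma~\ref{lem:core}(c).
Let $F'$ consist of the last arcs of the strands of $F$ and of the light strands.
Then $|F'|\leq k(W-2)+k-2<|B|$.

Assume that $(D_r\cup B)\setminus F'$ has a cycle.
The cycle contains an old vertex.
It avoids $y$, whose only incoming arc is in~$F'$.
Each of its segments between consecutive old vertices is one of the following:
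\begin{itemize}
\item the arc $s_1s_2$;
\item a path through a strand of an arc in $(D\setminus F)\cup B_0$; or
\item a path $s_1\to g\to v$, where $g$ lies on a strand of an arc $s_2v\in D\setminus F$.
\end{itemize}
Replace each segment of the second kind by the corresponding arc, and each segment of the third kind by $s_1\to s_2\to v$.
This yields a closed walk in $(D\setminus F)\cup B_0\cup\{s_1s_2\}$, which is impossible.
So $B$ is not a minimum FAS of $D_r\cup B$.
By Lemma~\ref{lem:normal}, brave control is impossible.
\end{proof}

\subsection{Protected Issues}
\label{sec:protected}

The problems of adding and of deleting issues in~\cite{DeHaan16} are formally the same, but in the former it is natural to start from a nonempty agenda~$S_0$.
For the choice of the winner, this changes the complexity.

\begin{theorem}
\label{thm:protected}
If $S_0$ is part of the input and the number of voters is unrestricted, then \textsc{Cautious-Control} and \textsc{Brave-Control} are \Sig-complete for the goal of making a given alternative the winner.
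\end{theorem}
\begin{proof}
Only hardness remains to be shown.
Let $k$ be the number of vertices of the core, and multiply all its weights by~$k$.
Add an arc of weight~$1$ from $s_1$ to each other vertex that is not yet adjacent to~$s_1$.
Protect all pairs except the necks of type~4.
The goal is to make $s_1$ the winner.

If $\chi[\alpha]$ is unsatisfiable, delete the necks that are missing from~$E_\alpha$.
The counted arcs outside $B_0$ form an acyclic set, since none of them enters $s_1$.
Every vertex is reachable from $s_1$ along them; for $t_1$, use the type-1 funnel.
By Lemma~\ref{lem:core}(b), $B_0$ is the unique minimum FAS of the counted arcs.
So every optimal ranking puts $s_1$ first.

If the formula is false, consider any $S\supseteq S_0$.
Let $j$ be the number of variables for which both type-4 necks are counted.
After one neck is removed for each such variable, the counted arcs of $E$ lie in some $E_\alpha$ and hence form an acyclic set.
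By Lemma~\ref{lem:core}(c), the optimal cost is at most $k(W-2+jN)+k$.
A ranking with $s_1$ first has the arc $t_1s_1$ backward.
It also has a backward arc on the cycle formed by $t_2s_2$ and the type-1 funnel, and one on each of the $j$ cycles formed by type-4 funnels.
These arcs are distinct, so it costs at least $k(2(Q+3)+jN)=k(W+jN)$ and is not optimal.
\end{proof}

\section{Goals of Fixed Shape}
\label{sec:shapes}

A chair may care about a few comparisons only.
A \emph{shape} is an acyclic digraph $H$ with at least one arc and no isolated vertices.
Each shape gives a cautious and a brave decision problem.

\probdef{$H$-\textsc{Control}

\emph{Instance:} A profile with any number of voters, and a goal $L$ whose pairs, read as arcs, form a digraph isomorphic to~$H$.

\emph{Question:} Can $L$ be achieved (cautiously, or bravely) when no pair is protected?}

Two arcs $s_1t_1$ and $s_2t_2$ of $H$ are \emph{independent} if their four endpoints are distinct and $H$ contains neither a path from $t_1$ to $s_2$ nor a path from $t_2$ to~$s_1$.

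\subsection{Complexity Results}

\begin{theorem}
\label{thm:shapes}
For every fixed shape $H$, both variants of $H$-\textsc{Control} are
\begin{itemize}
\item in \PP, if $H$ is a star (all arcs have the same tail, or all have the same head);
\item \NP-complete, if $H$ is not a star and has no two independent arcs; and
\item \Sig-complete, if $H$ has two independent arcs.
\end{itemize}
\end{theorem}

The first case is covered by Theorem~\ref{thm:winner}.
Propositions~\ref{prop:np}--\ref{prop:sigma} supply the remaining bounds.

\begin{proposition}
\label{prop:np}
If $H$ has no two independent arcs, then $H$-\textsc{Control} is in \NP.
\end{proposition}
\begin{proof}
Guess a ranking $r$ that extends $L$.
We must check the conditions of Lemma~\ref{lem:normal}, of which (ii) is a reachability test.
For $K\subseteq B$, let $c(K)$ be the minimum weight of a set $F\subseteq D_r$ such that $(D_r\setminus F)\cup K$ is acyclic.
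The lightest FAS of $D_r\cup B$ that omits exactly the objections in $K$ has weight $w(B)-w(K)+c(K)$.
So $B$ is a minimum FAS if and only if $c(K)\geq w(K)$ for all nonempty $K$, and it is the unique one if and only if all these inequalities are strict.
There are constantly many sets $K$.
It remains to compute $c(K)$ in polynomial time.

Identify the alternatives with their positions $1,\dots,n$ in $r$, counted from the top.
Represent each objection $ts\in K$ by the real interval $[s,t]$.
Suppose that two such intervals $[s_1,t_1]$ and $[s_2,t_2]$ \emph{overlap}, meaning that they share more than one point.
Then $s_i<t_j$ for all $i,j$, so $L$ has no path from any $t_j$ to any~$s_i$.
As the two pairs of $L$ are not independent, $s_1=s_2$ or $t_1=t_2$.
In particular, overlapping intervals are nested.
Each connected component $C$ of the union of the intervals is therefore tiled by maximal intervals $[q_0,q_1],[q_1,q_2],\dots,[q_{h-1},q_h]$.

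We claim that if $s<t$ lie in $C$, where $s$ is a left endpoint and $t$ is a right endpoint of intervals of $K$, then $K$ contains a path from $t$ to~$s$.
Let $s'$ be the least $q_i\geq s$, and let $t'$ be the greatest $q_i\leq t$.
If $s'\neq s$, an interval starting at $s$ overlaps the maximal interval around $s$, so it must be $[s,s']$.
Likewise, if $t'\neq t$, then $[t',t]$ is an interval of~$K$.
If $t'<s'$, we would have $t'<s<t<s'$, and these two intervals would overlap without being nested.
So $s'\leq t'$, and $K$ leads from $t$ to $t'$, along the maximal intervals to $s'$, and on to~$s$.
This proves the claim.

Call a path in $D_r$ \emph{bad} if it has at least one arc and goes from a left endpoint to a right endpoint in the same component.
By the claim, a bad path in $D_r\setminus F$ yields a cycle in $(D_r\setminus F)\cup K$.
Conversely, take a cycle in $(D_r\setminus F)\cup K$.
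Its arcs from $K$ cover the entire range between its smallest and its largest vertex, so it lies in one component.
It uses arcs of both $K$ and $D_r$, and any maximal segment of arcs from $D_r$ is a bad path.
Thus $c(K)$ is the minimum weight of an arc set that meets all bad paths.

Bad paths stay within their component, so the components can be treated separately.
For a component $C$, take the arcs of $D_r$ within~$C$.
Move every tail that is a left endpoint to a new source, and move every head that is a right endpoint to a new sink.
Every source--sink path corresponds to a bad path.
Every bad path contains a bad subpath with no left or right endpoint in its interior, and this subpath corresponds to a source--sink path.
So one minimum cut computation per component gives $c(K)$.
\end{proof}

\begin{proposition}
If $H$ is not a star and has no two independent arcs, then $H$-\textsc{Control} is \NP-hard.
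\end{proposition}
\begin{proof}
First, $H$ contains a path $a\to b\to c$.
Otherwise each vertex would be a source or a sink, and any two vertex-disjoint arcs would be independent.
Then $H$ would be bipartite with pairwise intersecting arcs, and hence a star.

Take an instance of the disjoint paths problem with terminals $u_1,v_1,u_2,v_2$.
By removing loops and subdividing arcs, we may assume that it has no loops or 2-cycles.
Let $k$ be the number of arcs of~$H$.
Add the vertices of $H$ as new vertices, and let $L$ be the arc set of~$H$.
The arcs of the given digraph and the new arcs $au_1$, $v_1b$, $bu_2$, $v_2c$ are \emph{heavy} and have weight $2k+1$.
Add the arcs $ba$ and $cb$ with weight $k$, and add the $k-2$ arcs of $H$ other than $ab$ and $bc$ with weight~$1$.
Then $B=\{ba,cb\}$ and $w(B)=2k$.

Suppose that disjoint paths $P_1$ and $P_2$ exist.
Take a topological order of $H$, insert $P_1$ directly after $a$ and $P_2$ directly after $b$, and put the other vertices at the bottom.
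In this ranking $r$, the arcs of weight~$1$ are forward, and so are heavy paths from $a$ to $b$ and from $b$ to~$c$.
An FAS of $D_r\cup B$ of weight at most $2k$ contains no heavy arc, so it contains both objections and equals~$B$.
By Lemma~\ref{lem:normal}, cautious control is possible.

Conversely, suppose that $B$ is a minimum FAS of $D_r\cup B$ for some $r$ extending~$L$.
If $D_r$ had no heavy path from $a$ to $b$, then $cb$ and the arcs of weight~$1$ would form an FAS of weight $2k-2$.
So such a path exists, and likewise there is one from $b$ to~$c$.
The interior of the first lies between $a$ and $b$ in $r$, and the interior of the second lies between $b$ and~$c$.
These interiors are the required disjoint paths.
\end{proof}

\begin{proposition}
\label{prop:sigma}
If $H$ has two independent arcs, then $H$-\textsc{Control} is \Sig-hard.
\end{proposition}
\begin{proof}
Let $k$ be the number of arcs of $H$, and let $s_1t_1$ and $s_2t_2$ be independent.
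Multiply the weights of the core by~$k$.
Identify the four endpoints with the core vertices of the same names, and add the other vertices of~$H$.
Add the other $k-2$ arcs of $H$ with weight~$1$, and let $L$ be the arc set of~$H$.
The resulting digraph has no 2-cycles, and $B=B_0$ has weight $kW$.

Suppose that $\chi[\alpha]$ is unsatisfiable.
Let $U$ consist of $s_1$, $s_2$, and all vertices with a path in $H$ to one of them.
No arc of $H$ enters $U$ from outside.
By acyclicity and independence, $t_1,t_2\notin U$.
Rank first $U$ in a topological order of $H$, then the core vertices outside $H$ in a topological order of $E_\alpha$, and then the rest of $H$ in a topological order.
This ranking $r$ extends $L$, and $D_r$ contains $E_\alpha$ and all arcs of weight~$1$.
Condition (i) of Lemma~\ref{lem:normal} follows from Lemma~\ref{lem:core}(b).
Condition (ii) holds because of the type-1 funnel and the arcs of weight~$1$.

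If the formula is false, let $r$ be any ranking that extends $L$, and apply Lemma~\ref{lem:core}(c) to $D_r\cap E$.
Together with the arcs of weight~$1$, this gives an FAS of $D_r\cup B$ of weight at most $k(W-2)+k-2<kW$.
So brave control is impossible.
\end{proof}

\subsection{A Fixed Number of Voters}

The last case of Theorem~\ref{thm:shapes} needs an unbounded number of voters, unless $\NP=\Sig$.
If both $H$ and $p$ are fixed, then $w(B)\leq p|L|$ is bounded by a constant.
The conditions of Lemma~\ref{lem:normal} can then be checked by trying all sets of at most $p|L|$ arcs, so the problem is in \NP.
Theorem~\ref{thm:toptwo} is not affected, since its goal grows with the number of alternatives.

\section{Conclusion}
\label{sec:conclusion}

A chair who freely selects the comparisons that enter a Kemeny ranking can decide with one maximum flow computation whether she can make her favorite win.
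Prescribing the runner-up as well, or having to keep a given set of comparisons, makes her problem as hard as control on arbitrary agendas.
For goals of fixed shape, we determined the complexity in every case.

Three questions remain open.
First, Kemeny aggregation is now known to be \NP-hard for three voters~\cite{Peters26,Madarasi26}, and one can ask whether Theorem~\ref{thm:toptwo} holds for three voters too.
Our construction relies on tied pairs, which an odd electorate does not have.
Second, our algorithm for the winner does not try to delete few comparisons, and we do not know how many deletions are needed on random profiles.
Third, it would be interesting to find other agendas on which control is tractable although computing the Kemeny outcome is not.

\end{document}
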